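\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stabilization of KP-II by its nonlocal term]{Stabilization of the linear KP-II equation by its nonlocal term: sharp decay exponents for almost every length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The feedback $u_x(L)=-\alpha u_x(0)$ conserves the energy of the Korteweg--de Vries equation when $|\alpha|=1$. For the linear Kadomtsev--Petviashvili II equation on a square of side $L$, the nonlocal term still dissipates at these two gains. We show that it stabilizes the system exactly when $L$ avoids a countable dense set. For almost every $L$, the worst-case energy of data in the unit ball of the natural $H^3_x\cap H^2$ domain is $t^{-3/2+o(1)}$, and the optimal exponential rate for $|\alpha|<1$ is $(1-|\alpha|)^{2/3+o(1)}$ as $|\alpha|\to1$. For every noncritical length, the decay exponent at $|\alpha|=1$ is given by a Diophantine formula. If $2/3\le\beta\le3/2$, the lengths with exponent at most $\beta$ form a set of Hausdorff dimension $5\beta/(\beta+6)$.
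\end{abstract}

\maketitle

\section{Introduction}

Long waves of small amplitude that travel in one direction are modelled by the Korteweg--de Vries (KdV) equation. Allowing a slow transverse modulation leads to the equation of Kadomtsev and Petviashvili \cite{KP}, which for gravity waves takes the KP-II form
\[
u_t+u_x+uu_x+u_{xxx}+\partial_x^{-1}u_{yy}=0 .
\]
On the plane the last term is conservative. On a bounded domain the antiderivative must be normalized on one side, and energy then leaves through the opposite side. This paper measures the strength of that loss for the linear equation.

\subsection{Problem setting}
Let $\Omega=(0,L)^2$, $\partial_x^{-1}u=-\int_x^Lu\,dx'$ and $-1\le\alpha\le1$. We study the closed-loop system of Capistrano-Filho, Gallego and Mu\~noz \cite{CGM},
\begin{equation}\label{KP}
\begin{cases}
u_t+u_x+u_{xxx}+\partial_x^{-1}u_{yy}=0 & \text{in }\Omega,\ t>0,\\
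u=0 & \text{on }\partial\Omega,\ t>0,\\
u_x(L,y,t)=-\alpha u_x(0,y,t), & y\in(0,L),\ t>0,\\
u(\cdot,\cdot,0)=u_0 .
\end{cases}
\end{equation}
Its energy $E(t)=\frac12\int_\Omega u^2$ satisfies
\begin{equation}\label{dE}
E'(t)=-\frac{1-\alpha^2}{2}\int_0^Lu_x^2(0,y,t)\,dy-\frac12\int_0^L(\partial_x^{-1}u_y)^2(0,y,t)\,dy .
\end{equation}
The first term comes from the feedback and disappears when $|\alpha|=1$. The second has no counterpart for KdV. This suggests two questions.

\medskip
\noindent\emph{\textbf{Problem A:} When $|\alpha|=1$, does the nonlocal term alone drive the energy to zero, and how fast?}

\medskip
\noindent\emph{\textbf{Problem B:} How does the optimal exponential decay rate degenerate as $|\alpha|\to1$? Is it proportional to the factor $1-\alpha^2$ in \eqref{dE}?}

\subsection{Background}
Critical lengths were discovered by Rosier \cite{Rosier} for the linear KdV equation. The one-dimensional version of the feedback in \eqref{KP} was studied by Zhang \cite{Zhang} for $|\alpha|<1$. At $|\alpha|=1$ the KdV operator is skew-adjoint, a property that Cerpa and Cr\'epeau \cite{CC} used for rapid stabilization. Niu and Xiang \cite{NX} recently proved that the KdV decay rate for $\alpha=0$ vanishes like $|L-L_0|^2$ near a critical length $L_0$.

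The closest work is \cite{CGM}. It introduces the discrete set $\mathcal R$ of the numbers
\[
\frac{\pi}{\sqrt2}\sqrt{\mathfrak a^2+2m_1^2+2m_3^2},\qquad \mathfrak a=m_1+2m_2+m_3,\quad m_i\in\mathbb N^*,
\]
for which $-(\mathfrak a^2-4m_1^2)(\mathfrak a^2-4m_3^2)=8n^2(\mathfrak a^2+2m_1^2+2m_3^2)$ with some $n\in\mathbb N^*$. Exponential stability of \eqref{KP} is obtained there for $0<|\alpha|<1$ and $L\notin\mathcal R$. For $L<\sqrt3$, a Lyapunov functional gives every rate below
\begin{equation}\label{lyap}
(1-\alpha^2)(3-L^2)/L^3 .
\end{equation}
Gallego and Mu\~noz \cite{GM} remove the restriction on $L$ by changing the conditions on the horizontal sides and adding a second feedback, again with $|\alpha|<1$. We know of no earlier decay result for \eqref{KP} proved at $|\alpha|=1$.

Decay rates governed by Diophantine approximation are known for strings damped at a point \cite{JTZ,RS}; see \cite{CPSST} for an abstract theory. As in \cite{RS,CPSST}, we pass from resolvent bounds to decay by the theorem of Borichev and Tomilov \cite{BT}. The approximation problem is different here: rational numbers are replaced by a three-parameter family of resonant lengths.

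\subsection{Notations and main results}
Throughout, $s\in\{-1,1\}$ is fixed. As in \cite{CGM}, regular data are taken in
\[
\mathcal D_\alpha=\{u\in H^2(\Omega)\cap H^1_0(\Omega):\ u_{xxx}\in L^2(\Omega),\ u_x(L,\cdot)=-\alpha u_x(0,\cdot)\},
\]
with $\|u\|_{\mathcal D}^2=\|u\|_{H^2}^2+\|u_{xxx}\|_{L^2}^2$. For the gain $\alpha=s$ we set
\[
\mathcal E_s(t,L)=\sup\{E(t):u_0\in\mathcal D_s,\ \|u_0\|_{\mathcal D}\le1\},\qquad
\beta_s(L)=\liminf_{t\to\infty}\frac{-\log\mathcal E_s(t,L)}{\log t}.
\]
We denote by $\nu(\alpha,L)$ the supremum of the $\nu\ge0$ such that $E(t)\le C_\nu e^{-\nu t}E(0)$ for all $t\ge0$ and $u_0\in L^2(\Omega)$.

The first two theorems answer Problem A.

\begin{theorem}[Critical lengths]\label{T1}
There is a countable dense set $\mathcal R_s\subset(0,\infty)$, containing $\mathcal R$, with the following property. For $\alpha=s$, one has $E(t)\to0$ for every $u_0\in L^2(\Omega)$ if and only if $L\notin\mathcal R_s$. Moreover, $\nu(s,L)=0$ for every $L>0$.
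\end{theorem}

In particular, uniform exponential stability fails at $|\alpha|=1$. This value is allowed in the text introducing \cite[Theorem 1.2]{CGM}, although the proof there assumes $|\alpha|<1$.

\begin{theorem}[Polynomial decay]\label{T2}
For almost every $L>0$,
\[
\mathcal E_s(t,L)=t^{-3/2+o(1)}\qquad\text{as }t\to\infty .
\]
\end{theorem}

The next theorem answers Problem B. The order of magnitude \eqref{lyap} is the true one only for a countable dense set of lengths.

\begin{theorem}[Optimal exponential rate]\label{T3}
If $L\notin\mathcal R$, there is $c_L>0$ such that $\nu(\alpha,L)\ge c_L(1-|\alpha|)$ for all $|\alpha|<1$. As $\alpha\to s$ with $|\alpha|<1$:
\begin{enumerate}
\item[(i)] $\nu(\alpha,L)/(1-|\alpha|)$ stays bounded if $L\in\mathcal R_s\setminus\mathcal R$, and tends to infinity if $L\notin\mathcal R_s$;
\item[(ii)] $\nu(\alpha,L)=(1-|\alpha|)^{2/3+o(1)}$ for almost every $L>0$.
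\end{enumerate}
\end{theorem}

To describe individual lengths, define for $X+Y>2L$
\begin{gather*}
\phi(X,Y)=2\arg\Bigl(3X-Y+i\sqrt{3X^2-2XY+3Y^2-4L^2}\Bigr)\in(0,2\pi),\\
\Theta(X,Y)=(\theta_1,\theta_2)=\bigl(X+\phi(X,Y),\,Y+\phi(Y,X)\bigr),
\end{gather*}
and, if also $X,Y>0$,
\[
N(X,Y)=\frac1{\pi L}\sqrt{XY(X^2-XY+Y^2-L^2)} .
\]
Put $\vartheta_j=2j\pi$ if $s=-1$, and $\vartheta_j=(2j+1)\pi$ if $s=1$. For large $j$ and $1\le k\le j$, the equation $\Theta(X,Y)=(\vartheta_j,\vartheta_k)$ has a unique solution $(X_{jk},Y_{jk})$, and its coordinates are positive (Section \ref{sec:res}). We set
\[
N_{jk}(L)=N(X_{jk},Y_{jk}),\qquad d_{jk}(L)=\dist(N_{jk}(L),\mathbb Z).
\]

\begin{theorem}[Decay exponent and exceptional lengths]\label{T4}
For every $L\notin\mathcal R_s$,
\begin{equation}\label{formula}
\beta_s(L)=\liminf_{j\to\infty}\ \min_{1\le k\le j}\ \frac{\log(j^3k)}{\log\bigl(j/(k\,d_{jk}(L))\bigr)},
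\end{equation}
where the quotient is $0$ if $d_{jk}(L)=0$. One has $\beta_s=0$ on a residual subset of $(0,\infty)$. For $0<\beta\le3/2$,
\begin{equation}\label{dim}
\frac{5\beta}{\beta+6}\le\dim_H\{L>0:\beta_s(L)\le\beta\}\le\max\Bigl\{\frac{5\beta}{\beta+6},\frac{2\beta}{\beta+2}\Bigr\}.
\end{equation}
In particular, this dimension equals $5\beta/(\beta+6)$ for $2/3\le\beta\le3/2$.
\end{theorem}

These results come from interference. At high frequency, the input at $x=L$ emits two waves, with wavenumbers $X/L$ and $-Y/L$. They reach $x=0$ with phases $-\theta_1$ and $\theta_2$. If these phases agree, almost all the energy goes into $u_x(0)$ and is sent back by the feedback. A nearly undamped mode arises when both phases also match the sign of the gain, that is, when $\Theta=(\vartheta_j,\vartheta_k)$. Such a mode would have transverse index $N_{jk}$, and the transverse index must be an integer. Thus $d_{jk}$ measures the detuning.

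\subsection{Paper's outline}
Section \ref{S2} reduces \eqref{KP} to a family of scalar transfer functions. Section \ref{S3} computes them at high frequency and studies the numbers $d_{jk}$. The four theorems are proved in Section \ref{S4}. Section \ref{S5} contains comments and open questions.

\section{Well-posedness and transverse modes}\label{S2}

We work with complex-valued functions. This changes neither $\mathcal E_s$ nor $\nu$, since \eqref{KP} has real coefficients. The norm of $L^2(0,L)$ is $\|\cdot\|$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $L$ and on fixed exponents. They do not depend on the gain or on the frequencies.

\subsection{The closed-loop system}
Let $\mu=\mu_n=n\pi/L$ and $W=H^3(0,L)\cap H_0^1(0,L)$. For $p\in W$ write $v=\partial_x^{-1}p$ and
\[
P_np=p'''+p'-\mu^2v .
\]
Integration by parts gives the modal form of the two multiplier identities used in \cite{CGM}:
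\begin{align}
2\Re\langle P_np,p\rangle&=|p'(0)|^2-|p'(L)|^2+\mu^2|v(0)|^2,\label{I1}\\
2\Re\langle P_np,xp\rangle&=3\|p'\|^2+\mu^2\|v\|^2-\|p\|^2-L|p'(L)|^2.\label{I2}
\end{align}
Let $A_n^\alpha=-P_n$ on $\{p\in W:p'(L)=-\alpha p'(0)\}$. The map
\begin{equation}\label{fred}
W\ni p\longmapsto\bigl((\lambda+P_n)p,\ p'(L)+\alpha p'(0)\bigr)\in L^2(0,L)\times\mathbb C
\end{equation}
is Fredholm of index zero, and by \eqref{I1} it is injective for $\Re\lambda>0$. Hence $A_n^\alpha$ is maximal dissipative and has compact resolvent.

Expand $u=\sum_{n\geq1}p_n(x)\sqrt{2/L}\sin(\mu_ny)$. On $\mathcal D_\alpha$ we have
\begin{equation}\label{norm}
\|u\|_{\mathcal D}^2\asymp\sum_n\bigl(\|p_n\|_{H^3}^2+\mu_n^4\|p_n\|^2\bigr).
\end{equation}
Finite sums of modes form a core for $\bigoplus_nA_n^\alpha$. This direct sum is therefore the closure of $-\partial_x-\partial_x^3-\partial_x^{-1}\partial_y^2$ on $\mathcal D_\alpha$. It generates the contraction semigroup that solves \eqref{KP}.

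The only result that we take from \cite{CGM} is the following.

\begin{lemma}[{\cite[proof of Lemma 3.3, Case 1]{CGM}}]\label{LR}
There exist $n\ge1$, $\lambda\in\mathbb C$ and $p\in W\setminus\{0\}$ with $(\lambda+P_n)p=0$ and $p'(0)=p'(L)=v(0)=0$ if and only if $L\in\mathcal R$.
\end{lemma}

We define
\[
\mathcal R_s=\{L>0:\ \text{some }A_n^s\text{ has an eigenvalue in }i\mathbb R\}.
\]
By \eqref{I1} and Lemma \ref{LR}, we have $\mathcal R\subset\mathcal R_s$, and no $A_n^0$ has an eigenvalue in $i\mathbb R$ when $L\notin\mathcal R$.

\subsection{The nonhomogeneous problem}
In this subsection $L\notin\mathcal R$. For $n\ge1$ and $\sigma\in\mathbb R$, set
\[
K=K(n,\sigma)=1+|\sigma|^{1/3}+\mu^{1/2}.
\]
A bound on $K$ confines $(n,\sigma)$ to a compact set.

\begin{lemma}\label{Lapr}
There is $r>0$ such that, if $|\lambda-i\sigma|\le rK^2$, $p\in W$ and $f=(\lambda+P_n)p$, then
\begin{equation}\label{apr}
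K\|p\|+|p'(0)|\lesssim K^{-1}\|f\|+|p'(L)| .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat $\lambda=i\sigma$, since the term $(\lambda-i\sigma)p$ is then absorbed for small $r$. Normalize $\|p\|=1$ and put $G^2=\|p'\|^2+\mu^2\|v\|^2$. Then $G\ge\pi/L$, and \eqref{I2} gives
\[
G^2\lesssim1+\|f\|+|p'(L)|^2 .
\]
From $1=-\langle v,p'\rangle$ we get $\mu\le G^2$. Hence $\|p'\|+\mu^2\|v\|\lesssim G^3$, and the equation yields $\|p\|_{H^3}\lesssim|\sigma|+G^3+\|f\|$. Pairing the equation with $p$ and interpolating, we find
\[
|\sigma|\lesssim\|p''\|\|p'\|+G^3+\|f\|\lesssim(|\sigma|+G^3+\|f\|)^{1/2}G^{3/2}+G^3+\|f\| .
\]
Thus $|\sigma|\lesssim G^3+\|f\|$, and so $K^2\lesssim1+\|f\|+|p'(L)|^2$.

The term $1$ can be dropped. This is clear for large $K$. For bounded $K$, it follows from the invertibility of \eqref{fred} at $\alpha=0$, $\lambda=i\sigma$, and compactness. Young's inequality now gives $K^2\lesssim K^{-2}\|f\|^2+|p'(L)|^2$. Finally, $|p'(0)|^2\le|p'(L)|^2+2\|f\|\|p\|$ by \eqref{I1}.
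\end{proof}

For $\lambda$ as in the lemma there is a unique $q_\lambda\in W$ with $(\lambda+P_n)q_\lambda=0$ and $q_\lambda'(L)=1$. The \emph{transfer function}
\[
H_n(\lambda)=q_\lambda'(0)
\]
is holomorphic and uniformly bounded on these discs, and $H_n(\bar\lambda)=\overline{H_n(\lambda)}$. By \eqref{I1},
\begin{equation}\label{passive}
2\Re\lambda\,\|q_\lambda\|^2+|H_n(\lambda)|^2\le1 .
\end{equation}
Every zero of $1+\alpha H_n$ is an eigenvalue of $A_n^\alpha$. We set
\[
D_n(\sigma)=K^2|1+sH_n(i\sigma)| .
\]

\begin{proposition}\label{Pres}
Let $\alpha=s(1-\eta)$ with $0\le\eta\le1$. If $K^2\eta+D_n(\sigma)>0$, then
\[
\|(i\sigma-A_n^\alpha)^{-1}\|\lesssim\bigl(K^2\eta+D_n(\sigma)\bigr)^{-1}.
\]
In particular, $L\notin\mathcal R_s$ if and only if no $D_n$ has a zero.
\end{proposition}

\begin{proof}
Write $H=H_n(i\sigma)$. Since $|H|\le1$, we have $\eta\le|1+\alpha H|$. Hence $\eta+|1+sH|\le3|1+\alpha H|\le6$. With $p_0=(i\sigma-A_n^0)^{-1}f$,
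\[
(i\sigma-A_n^\alpha)^{-1}f=p_0-\frac{\alpha\,p_0'(0)}{1+\alpha H}\,q_{i\sigma}.
\]
It remains to apply \eqref{apr} to $p_0$ and to $q_{i\sigma}$.
\end{proof}

\section{Boundary resonances}\label{S3}

\subsection{The two-wave formula}
We keep the assumption $L\notin\mathcal R$. The function $v=\partial_x^{-1}q_{i\sigma}$ solves
\begin{equation}\label{ode}
v''''+v''+i\sigma v'-\mu^2v=0,\qquad v(L)=v'(L)=v'(0)=0,\quad v''(L)=1 .
\end{equation}
The exponential $e^{i\xi x}$ solves this equation when $Q(\xi)=\xi^4-\xi^2-\sigma\xi-\mu^2$ vanishes. Since $Q(0)<0$, the largest and smallest real roots of $Q$ are $a>0$ and $-b<0$. Comparing coefficients gives
\begin{gather}
Q(\xi)=(\xi-a)(\xi+b)\bigl(\xi^2+(a-b)\xi+a^2-ab+b^2-1\bigr),\notag\\
\sigma=(a-b)(a^2+b^2-1),\qquad \mu^2=ab(a^2-ab+b^2-1).\label{ab}
\end{gather}
Thus $K\asymp a+b$ as soon as either quantity is large. The other two roots are then $z$ and $\bar z$, where
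\[
z=\frac{b-a}2+iw,\qquad w=\frac12\sqrt{3a^2-2ab+3b^2-4}\asymp K .
\]
Put $X=aL$ and $Y=bL$. The second relation in \eqref{ab} says that $N(X,Y)=n$. Conversely, any $X,Y>0$ with $X+Y$ large and $N(X,Y)=n$ arise in this way, with $\sigma$ given by \eqref{ab}.

\begin{lemma}\label{Ltwo}
For large $K$, and with $(\theta_1,\theta_2)=\Theta(X,Y)$,
\begin{equation}\label{two}
H_n(i\sigma)=\frac{Xe^{-i\theta_1}+Ye^{i\theta_2}}{X+Y}+O(e^{-cK}).
\end{equation}
Moreover, $\|q_{i\sigma}\|\gtrsim K^{-1}$ for all $n$ and $\sigma$.
\end{lemma}

\begin{proof}
Write
\[
v=c_1e^{ia(x-L)}+c_2e^{-ib(x-L)}+c_3e^{i\bar z(x-L)}+c_4e^{izx},\qquad m=\max_i|c_i| .
\]
The four roots are $O(K)$ and their mutual distances are $\asymp K$. The conditions at $x=L$ in \eqref{ode} form a Vandermonde system for $c_1,c_2,c_3$. Up to errors $O(me^{-wL})$, it gives
\[
c_1=\frac{-1}{(a+b)(a-\bar z)},\qquad c_2=\frac{-1}{(a+b)(b+\bar z)},\qquad c_3=O(K^{-2}).
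\]
The condition $v'(0)=0$ gives $|c_4|\lesssim|c_1|+|c_2|+|c_3|$. Therefore $m\lesssim K^{-2}$.

We have $H_n(i\sigma)=v''(0)-izv'(0)$, and $c_4$ does not contribute to this combination. Hence
\[
H_n(i\sigma)=\frac a{a+b}\,\frac{a-z}{a-\bar z}\,e^{-iX}+\frac b{a+b}\,\frac{b+z}{b+\bar z}\,e^{iY}+O(e^{-wL}).
\]
Since $2\arg(a-\bar z)=\phi(X,Y)$ and $2\arg(b+z)=\phi(Y,X)$, this is \eqref{two}.

For the last assertion we may assume $\sigma\ge0$. For large $K$ we then have $a\asymp K$ and
\[
\int_0^Lq_{i\sigma}\,e^{-ia(x-L)}dx=iaLc_1+O(K^{-2}),
\]
which has modulus $\asymp K^{-1}$. For bounded $K$ the assertion follows by compactness.
\end{proof}

The next lemma is a converse to Proposition \ref{Pres}.

\begin{lemma}\label{Leig}
There is $\delta_0>0$ such that, if $|\alpha|\le1$ and $\delta=|1+\alpha H_n(i\sigma)|\le\delta_0$, then $A_n^\alpha$ has an eigenvalue $\lambda$ with $|\lambda-i\sigma|\lesssim K^2\delta$.
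\end{lemma}

\begin{proof}
By \eqref{apr}, $\|q_\lambda-q_{i\sigma}\|\lesssim r\|q_{i\sigma}\|$ for $|\lambda-i\sigma|\le rK^2$. After decreasing $r$, we thus have $\|q_\lambda\|\gtrsim K^{-1}$ on this disc.

The function $g(\zeta)=1+\alpha H_n(i\sigma+K^2\zeta)$ is holomorphic and uniformly bounded on $|\zeta|\le r$. Hence $g(\zeta)=g(0)+g'(0)\zeta+O(|\zeta|^2)$, uniformly for $|\zeta|\le r/2$. For real $\zeta\in(0,r]$, \eqref{passive} gives
\[
|g(\zeta)|\ge1-|H_n|\ge\tfrac12(1-|H_n|^2)\ge c\zeta .
\]
Fix a small $\zeta>0$ and take $\delta_0\le c\zeta/4$. It follows that $|g'(0)|\ge c/2$. Rouch\'e's theorem now gives a zero of $g$ with $|\zeta|\lesssim\delta$, provided $\delta_0$ is small.
\end{proof}

\subsection{Resonant points}\label{sec:res}
The facts up to \eqref{dL} do not require $L\notin\mathcal R$. They hold uniformly for $L$ in a compact interval $I\subset(0,\infty)$.

Consider the half-plane $\Pi=\{X+Y\ge R\}$ with $R$ large. The radicand in $\phi$ is comparable to $X^2+Y^2$ there, so
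\begin{equation}\label{dphi}
|\nabla\phi|\lesssim(|X|+|Y|)^{-1},\qquad|\partial_L\phi|\lesssim(|X|+|Y|)^{-2}.
\end{equation}
We choose $R$ so that $\Theta-\mathrm{id}$ is $\frac12$-Lipschitz on $\Pi$. Then $\Theta$ is injective on $\Pi$, its inverse is $2$-Lipschitz, and $\theta_1-\theta_2$ has the sign of $X-Y$. By the contraction principle, $\Theta(\Pi)$ contains the half-plane $\{\theta_1+\theta_2\ge R+4\pi\}$. This defines $(X_{jk},Y_{jk})$ for large $j$.

For bounded $Y$ we have
\begin{equation}\label{43}
\theta_2=Y+4\pi/3+o(1)\qquad\text{as }X\to\infty .
\end{equation}
Hence $Y_{j1}\to\vartheta_1-4\pi/3\ge2\pi/3$, while $Y_{jk}\ge2\pi$ for $k\ge2$. So $2\le Y_{jk}\le X_{jk}$ for large $j$. Next,
\[
2Y\partial_Y\log N=\frac{X^2-2XY+3Y^2-L^2}{X^2-XY+Y^2-L^2},
\]
and the symmetric identity holds in $X$. On the closed unit disc $B_{jk}$ centred at $(X_{jk},Y_{jk})$ we therefore have
\begin{equation}\label{disc}
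\begin{gathered}
X\asymp j,\qquad Y\asymp k,\qquad N\asymp(j^3k)^{1/2},\\
\partial_X\log N\asymp1/j,\qquad\partial_Y\log N\asymp1/k.
\end{gathered}
\end{equation}
By \eqref{dphi}, $\partial_L(X_{jk},Y_{jk})=O(j^{-2})$. Thus $(\log N_{jk})'=-1/L+O(j^{-2})$, and
\begin{equation}\label{dL}
-N_{jk}'(L)\asymp N_{jk}(L)\asymp(j^3k)^{1/2}\qquad\text{on }I .
\end{equation}

The next proposition shows that the damping of the resonance $(j,k)$ is
\[
\gamma_{jk}=(k\,d_{jk}/j)^2 .
\]

\begin{proposition}\label{Pmain}
Let $L\notin\mathcal R$.
\begin{enumerate}
\item[(i)] If $K(n,\sigma)$ is large, one of the following holds:
\begin{enumerate}
\item[(a)] $D_n(\sigma)\gtrsim\mu^2/K^2$;
\item[(b)] $D_n(\sigma)\ge c\gamma_{jk}-Ce^{-cj}$ for some $1\le k\le j$ with $j\asymp K$ and $j^3k\asymp\mu^2$.
\end{enumerate}
If in addition $\mu\ge1$ and $\sigma\ge2L\mu^2$, then \textup{(a)} holds.
\item[(ii)] If $j$ is large and $1\le k\le j$, there are $n$ and $\sigma$ with $K\asymp j$, $\mu^2\asymp j^3k$ and $D_n(\sigma)\lesssim\gamma_{jk}+e^{-cj}$.
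\end{enumerate}
\end{proposition}

\begin{proof}
Since $e^{i\vartheta_j}=-s$, formula \eqref{two} gives, for any integers $j,k$,
\begin{equation}\label{detune}
1+sH_n(i\sigma)=\frac{X(1-e^{-i(\theta_1-\vartheta_j)})+Y(1-e^{i(\theta_2-\vartheta_k)})}{X+Y}+O(e^{-cK}).
\end{equation}

\smallskip
\noindent\emph{\textbf{First step:} proof of} (i). As $D_n$ is even, we take $\sigma\ge0$, so that $X\ge Y$. Let $(\vartheta_j,\vartheta_k)$, with $j,k\in\mathbb Z$, be a lattice point nearest to $\Theta(X,Y)$, at distance $\Delta$. The real part of \eqref{detune} yields
\begin{equation}\label{realpart}
D_n(\sigma)\ge cXY\Delta^2-Ce^{-cK}.
\end{equation}
By \eqref{ab}, $XY\asymp\mu^2/K^2\gtrsim K^{-2}$. So (a) holds if $\Delta\ge1/2$.

Suppose that $\Delta<1/2$. By \eqref{43} and $\theta_2>Y>0$, we have $\theta_2>4$. Hence $\vartheta_k>\pi$, that is, $k\ge1$. Since $\theta_1\ge\theta_2$, we also have $k\le j$. The point $(X,Y)$ is within distance $2\Delta<1$ of $(X_{jk},Y_{jk})$, so \eqref{disc} gives
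\[
d_{jk}\le|N(X,Y)-N_{jk}|\lesssim(j^3/k)^{1/2}\Delta .
\]
Therefore $\gamma_{jk}\lesssim jk\Delta^2$, and (b) follows from \eqref{realpart}.

The case $\Delta<1/2$ forces $Y>1$, because $Y_{jk}\ge2$. On the other hand, $Q(-b)=0$ gives $\sigma b=\mu^2+b^2-b^4\le\mu^2+\frac14$. If $\mu\ge1$ and $\sigma\ge2L\mu^2$, then $Y\le1$, so (a) holds.

\smallskip
\noindent\emph{\textbf{Second step:} proof of} (ii). Put $\rho=Y_{jk}/X_{jk}\le1$ and consider the curve
\[
(X(t),Y(t))=\Theta^{-1}(\vartheta_j+\rho t,\vartheta_k+t),\qquad|t|\le1/4 .
\]
It lies in $B_{jk}$, and its velocity is $(\rho,1)+O(1/j)$. By \eqref{disc},
\[
\frac d{dt}N(X(t),Y(t))\gtrsim(j^3/k)^{1/2}\ge j .
\]
So $N$ takes an integer value $n$ at some $t$ with $|t|\lesssim(k/j^3)^{1/2}d_{jk}$. Let $\sigma$ correspond to this point. The numerator in \eqref{detune} equals $it(\rho X-Y)+O(kt^2)$. It is $O(kt^2)$, because $\rho X(t)-Y(t)=O(t)$. Hence $D_n(\sigma)\lesssim jkt^2+e^{-cj}\lesssim\gamma_{jk}+e^{-cj}$.
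\end{proof}

\begin{corollary}\label{Ceig}
Let $L\notin\mathcal R$, let $j$ be large and let $1\le k\le j$. Then, for all $t\ge0$ and $0\le\eta\le\min\{1,\delta_0/2\}$,
\begin{align}
\nu(s(1-\eta),L)&\lesssim j^2\eta+\gamma_{jk}+e^{-cj},\label{nuup}\\
\mathcal E_s(t,L)&\gtrsim(j^3k)^{-2}\exp\bigl(-Ct(\gamma_{jk}+e^{-cj})\bigr).\label{Elow}
\end{align}
\end{corollary}

\begin{proof}
Take $n,\sigma$ from Proposition \ref{Pmain}(ii) and let $\alpha=s(1-\eta)$. Then $|1+\alpha H_n(i\sigma)|\le\eta+K^{-2}D_n(\sigma)\le\delta_0$. By Lemma \ref{Leig}, $A_n^\alpha$ has an eigenvalue with $|\lambda|\lesssim j^3$ and $|\Re\lambda|\lesssim j^2\eta+\gamma_{jk}+e^{-cj}$. This proves \eqref{nuup}.

By the equation, a normalized eigenfunction satisfies $\|p\|_{H^3}\lesssim|\lambda|+\mu^2\lesssim j^3k$. Taking $\eta=0$ and $u_0=p(x)\sin(\mu y)$, we obtain \eqref{Elow} from \eqref{norm}.
\end{proof}

\subsection{Detuning for almost every length}
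By \eqref{dL}, for every $\psi>0$ the set $\{L\in I:d_{jk}(L)\le\psi\}$ is covered by
\begin{equation}\label{cover}
O\bigl((j^3k)^{1/2}\bigr)\ \text{ intervals of length }\ O\bigl(\psi\,(j^3k)^{-1/2}\bigr).
\end{equation}
The second half of the next proposition uses the second moment method of metric number theory \cite{Harman}. Lattice point problems of the same kind occur in the study of pair correlations \cite{AEM}.

\begin{proposition}\label{Pmetric}
For almost every $L$ and every $\varepsilon\in(0,1)$:
\begin{enumerate}
\item[(i)] $\gamma_{jk}\ge j^{-4-2\varepsilon}$ for all large $j$ and all $1\le k\le j$;
\item[(ii)] for every large $J\in2^{\mathbb N}$ there is $j\in(J,2J]$ with $d_{j1}\le J^{-1+\varepsilon}$, and hence $\gamma_{j1}\le J^{-4+2\varepsilon}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may fix $\varepsilon$ and $I$. Assertion (i) follows from \eqref{cover} with $\psi=j^{-1-\varepsilon}k^{-1}$ and the Borel--Cantelli lemma. We prove (ii).

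\smallskip
\noindent\emph{\textbf{First step:} expansion of $N_{j1}$.} Put $h=1/\vartheta_j$ and $X_{j1}=\vartheta_j+\xi$. The function $\phi$ is homogeneous of degree zero in $(X,Y,L)$. So the equations for $(\xi,Y_{j1})$ depend analytically on the parameters $(h,h^2L^2)$ near $(0,0)$. At $(0,0)$ their solution is $(-\pi/3,\vartheta_1-4\pi/3)$, and their Jacobian matrix is the identity. By the implicit function theorem,
\[
N_{j1}=L^{-1}h^{-3/2}F(h,h^2L^2),
\]
with $F$ analytic and $F(0,0)>0$. Set $\tau=1/L$ and $\omega_j=h^{-3/2}F(h,0)$. Locally uniformly in $\tau>0$,
\begin{equation}\label{expand}
\begin{gathered}
N_{j1}=\omega_j\tau+r_j(\tau),\qquad r_j^{(m)}=O_m(j^{-1/2})\quad(m\ge0),\\
\log\omega_j=c_0+\tfrac32\log(j+c_1)+O(j^{-2}),
\end{gathered}
\end{equation}
where $c_0$ and $c_1$ are real constants.

\smallskip
\noindent\emph{\textbf{Second step:} the variance.} Let $M=J^{1-\varepsilon}$ and $M_1=J^{1-\varepsilon/2}$. Choose a real $g\in C_c^\infty(-1,1)$ with $\int g=1$. By Poisson summation,
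\[
Z(\tau):=\sum_{J<j\le2J}\sum_{n\in\mathbb Z}g\bigl(M(N_{j1}-n)\bigr)=\frac1M\sum_{l\in\mathbb Z}\hat g(l/M)\sum_{J<j\le2J}e^{2\pi ilN_{j1}} .
\]
The term $l=0$ equals $J/M$. The terms with $|l|>M_1$ contribute $O(J^{-10})$, and the terms $\pm l$ are complex conjugate. Let $0\le\chi\in C_c^\infty(0,\infty)$ equal $1$ on $\{1/L:L\in I\}$. Then
\[
\int\chi\,\Bigl|Z-\frac JM\Bigr|^2d\tau\lesssim\frac1{M^2}\Bigl(1+\sum_{l,l',j,j'}\Bigl|\int\chi\,e^{2\pi i(lN_{j1}-l'N_{j'1})}d\tau\Bigr|\Bigr),
\]
where $1\le l,l'\le M_1$ and $J<j,j'\le2J$.

If $|l\omega_j-l'\omega_{j'}|\ge J^{1/2}$, then by \eqref{expand}
\[
lN_{j1}-l'N_{j'1}=(l\omega_j-l'\omega_{j'})\bigl(\tau+O(J^{-\varepsilon/2})\bigr),
\]
where the error bound holds in every $C^m$ norm. Repeated integration by parts shows that the integral is then $O(J^{-10})$. Let $\mathcal T$ be the number of the remaining quadruples. Chebyshev's inequality gives
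\begin{equation}\label{cheb}
|\{L\in I:Z(1/L)=0\}|\lesssim J^{-2}(1+\mathcal T).
\end{equation}

\smallskip
\noindent\emph{\textbf{Third step:} counting.} Consider the remaining quadruples with $U\le l<2U$, where $1\le U\le M_1$. They satisfy $l'\asymp U$ and
\[
|\log(l/l')-\log(\omega_{j'}/\omega_j)|\le\delta:=C/(UJ).
\]
Partition $\mathbb R$ into intervals of length $\delta$. Let $a_i$ be the number of pairs $l,l'\asymp U$ with $\log(l/l')$ in the $i$-th interval. Let $b_i$ be the number of pairs $(j,j')$ with $\log(\omega_{j'}/\omega_j)$ in that interval. By the Cauchy--Schwarz inequality, there are at most $3(\sum a_i^2)^{1/2}(\sum b_i^2)^{1/2}$ such quadruples.

Fix $\varepsilon'=\varepsilon/8$. The sum $\sum a_i^2$ is at most the number of solutions of $|l_1l_2-l_3l_4|\lesssim\delta U^2\lesssim1$ with all $l_i\asymp U$. By the divisor bound, it is $O(U^2J^{\varepsilon'})$.

Put $x_i=j_i+c_1$. By \eqref{expand} and $\delta\gtrsim J^{-2}$, the sum $\sum b_i^2$ is at most the number of solutions of $|x_3x_4-x_1x_2|\lesssim J/U$ with all $j_i\in(J,2J]$. We use the identity
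\[
x_3x_4-x_1x_2=(j_3-j_1)(j_4-j_1)+x_1(j_3+j_4-j_1-j_2).
\]
There are $O(J^2)$ solutions with $j_1\in\{j_3,j_4\}$. For the others, fix $j_1$ and $j_3+j_4-j_1-j_2$, in $O(J^2)$ ways. The nonzero integer $(j_3-j_1)(j_4-j_1)$ then has $O(J/U)$ possible values, each with $O(J^{\varepsilon'})$ factorizations. Thus $\sum b_i^2\lesssim J^{3+\varepsilon'}/U$.

Summing over dyadic $U$ gives $\mathcal T\lesssim M_1^{1/2}J^{3/2+\varepsilon'}=J^{2-\varepsilon/8}$. So the measures in \eqref{cheb} are summable over $J\in2^{\mathbb N}$. If $Z\ne0$, then $d_{j1}<1/M$ for some $j\in(J,2J]$. The Borel--Cantelli lemma proves (ii).
\end{proof}

\section{Stabilization results for the KP-II equation}\label{S4}

\subsection{Critical lengths}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{\textbf{First step:} stability.} If $L\in\mathcal R_s$, an eigenfunction gives a nonzero solution in $\mathcal D_s$ with constant energy. In that case $\nu(s,L)=\beta_s(L)=0$.

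Let $L\notin\mathcal R_s$. A bounded semigroup whose generator has no spectrum on $i\mathbb R$ tends strongly to zero \cite{AB}. This applies to each $A_n^s$, and $E(t)\to0$ follows by dominated convergence in $n$. Since $\gamma_{j1}\le j^{-2}$, estimate \eqref{nuup} with $\eta=0$ gives $\nu(s,L)=0$.

\smallskip
\noindent\emph{\textbf{Second step:} density.} We construct stationary solutions. Define $a>1$ and $w=\sqrt{a^2-1}$ by $aw=\mu_n$, and put $\xi=x-L/2$. The functions
\begin{align*}
v_{-1}&=\cosh(wL/2)\cos a\xi-\cos(aL/2)\cosh w\xi,\\
v_{1}&=\sinh(wL/2)\sin a\xi-\sin(aL/2)\sinh w\xi
\end{align*}
solve $v''''+v''=\mu^2v$ and vanish at $x=0,L$. By parity, $v_s''(L)=-sv_s''(0)$. Hence $v_s'\in\ker A_n^s$ as soon as $v_s'(L)=0$, that is,
\begin{align*}
a\sin(aL/2)+w\tanh(wL/2)\cos(aL/2)&=0\qquad(s=-1),\\
w\sin(aL/2)-a\tanh(wL/2)\cos(aL/2)&=0\qquad(s=1).
\end{align*}
Each left-hand side has the sign of $\sin(aL/2)$ at the zeros of $\cos(aL/2)$. As $n\to\infty$, we have $aL=\sqrt{n\pi L}+o(1)$ locally uniformly in $L$. So for large $n$ each equation has a root in any given open interval.

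\smallskip
\noindent\emph{\textbf{Third step:} countability.} Fix $n$ and rescale $(0,L)$ to $(0,1)$. With $\ell=L^2$, the operator $L^3A_n^s$ becomes
\[
T(\ell)=-\partial_x^3+\ell B,\qquad B=-\partial_x+\pi^2n^2\partial_x^{-1},
\]
on a domain independent of $\ell$. The operator $T(0)$ is skew-adjoint. By \eqref{I1}, an eigenfunction of $A_n^s$ with imaginary eigenvalue has mean zero. It suffices to show that $T(\ell)$ has an eigenfunction of mean zero for only countably many $\ell\in\mathbb C$.

\smallskip
\noindent\textbf{Claim.} \emph{$T(0)$ has no eigenfunction of mean zero.}

Suppose that $p\neq0$ is one, so that $p'''=-i\kappa^3p$ with $\kappa\in\mathbb R$. If $\kappa=0$, then $p$ is a multiple of $x(1-x)$, which is impossible. So $\kappa\ne0$, and integrating the equation gives $p''(1)=p''(0)$. Multiplying the equation by $e^{-i\xi x}$ and integrating, we find
\[
p''(0)(1-e^{-i\xi})+i\xi p'(0)(1+se^{-i\xi})=0\qquad\text{whenever }\xi^3=\kappa^3 .
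\]
If $s=-1$, the two nonreal values of $\xi$ give $p'(0)=p''(0)=0$, and so $p=0$.

If $s=1$, the identity reads $p''(0)\sin(\xi/2)+p'(0)\,\xi\cos(\xi/2)=0$. The value $\xi=\kappa$ shows that the nonzero vector $(p''(0),p'(0))$ is a multiple of a real vector. For $\xi=\kappa e^{2\pi i/3}$, the function $f=\sin\xi x$ then solves the self-adjoint problem
\[
-f''=\xi^2f,\qquad f(0)=0,\qquad p''(0)f(\tfrac12)+p'(0)f'(\tfrac12)=0,
\]
although $\xi^2\notin\mathbb R$. This contradiction proves the claim.

\smallskip
The domain of $T(0)$ embeds in $H^3(0,1)$, so $T(0)$ has $O(R^{1/3})$ eigenvalues of modulus at most $2R$. Hence there are arbitrarily large circles $|\lambda|=R$ at distance $\gtrsim R^{2/3}$ from its spectrum. Since $\|Bp\|\le C_n\|p\|^{2/3}\|p\|_{H^3}^{1/3}$, on such a circle
\[
\|B(\lambda-T(0))^{-1}\|\le C_nR^{-4/9}R^{1/9}=C_nR^{-1/3}.
\]
So the circle lies in the resolvent set of $T(\ell)$ for all $\ell$ in a disc $|\ell|<c_nR^{1/3}$. On that disc the associated Riesz projection is holomorphic and has constant finite rank $m$. Its range has a holomorphic basis $e_1(\ell),\dots,e_m(\ell)$; see \cite[II.4.2 and VII.1.3]{Kato}. Consider
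\[
\Gamma(\ell)=\det\Bigl(\int_0^1T(\ell)^{i-1}e_{i'}(\ell)\,dx\Bigr)_{1\le i,i'\le m}.
\]
The Kalman and Hautus tests are equivalent, so $\Gamma(\ell)=0$ exactly when this range contains an eigenfunction of mean zero. By the claim, $\Gamma(0)\ne0$. The holomorphic function $\Gamma$ thus has countably many zeros. We conclude by taking the union over a sequence $R\to\infty$ and over $n$.
\end{proof}

\subsection{Polynomial decay}
We use \cite[Theorem 2.4]{BT} in the following form. Let $A$ generate a bounded semigroup on a Hilbert space, and let $\kappa>0$. If $i\mathbb R$ lies in the resolvent set and $\|(i\tau-A)^{-1}\|\lesssim(1+|\tau|)^\kappa$, then $\|e^{tA}A^{-1}\|=O(t^{-1/\kappa})$.

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\beta^*$ be the right-hand side of \eqref{formula}. The choice $k=1$ shows that $\beta^*\le3$. The quotient in \eqref{formula} is at most $\beta$ exactly when $\gamma_{jk}\le(j^3k)^{-2/\beta}$. In the first two steps, $L\notin\mathcal R_s$.

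\smallskip
\noindent\emph{\textbf{First step:} $\beta_s\le\beta^*$.} Let $\beta>\beta^*$. Then $\gamma_{jk}\le(j^3k)^{-2/\beta}$ for infinitely many pairs $(j,k)$. At the times $t=(j^3k)^{2/\beta}$, estimate \eqref{Elow} gives $\mathcal E_s(t,L)\gtrsim t^{-\beta}$.

\smallskip
\noindent\emph{\textbf{Second step:} $\beta_s\ge\beta^*$.} Let $0<\beta<\beta^*$. We claim that
\begin{equation}\label{modal}
\|(i\sigma-A_n^s)^{-1}\|\lesssim D_n(\sigma)^{-1}\lesssim(1+|\sigma|+\mu^2)^{2/\beta}.
\end{equation}
The first inequality is Proposition \ref{Pres}. For bounded $K$, the second holds because no $D_n$ vanishes. For large $K$ we use Proposition \ref{Pmain}(i). In case (a), $D_n(\sigma)^{-1}\lesssim K^2$, which suffices since $\beta<3$. In case (b), $\gamma_{jk}\ge(j^3k)^{-2/\beta}$ absorbs the exponential error, and $j^3k\asymp\mu^2$.

The bound \eqref{modal} is not uniform in $n$. We therefore shift the modes and set
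\[
\widehat A=\bigoplus_n\,(A_n^s-4iL\mu_n^2).
\]
The shift does not change the norm of any orbit, and $\|\widehat Au\|_{L^2}\lesssim\|u\|_{\mathcal D}$ by \eqref{norm}. The resolvent of $\widehat A$ at $i\tau$ is the direct sum of the resolvents in \eqref{modal} at $\sigma=\tau+4L\mu_n^2$.

If $2L\mu^2\le|\tau|$, or if $n$ is bounded, \eqref{modal} gives the bound $C(1+|\tau|)^{2/\beta}$. For the other $n$ we have $2L\mu^2\le\sigma\le6L\mu^2$. Case (a) then applies and gives the bound $CK^2/\mu^2\lesssim1$. Thus $\|(i\tau-\widehat A)^{-1}\|\lesssim(1+|\tau|)^{2/\beta}$, and \cite{BT} yields $\mathcal E_s(t,L)\lesssim t^{-\beta}$. This proves \eqref{formula}.

\smallskip
\noindent\emph{\textbf{Third step:} the residual set.} Fix a compact interval $I$. By \eqref{dL}, the points $L_{jn}\in I$ where $N_{j1}=n\in\mathbb Z$ have spacing $\asymp j^{-3/2}$. So for each large $m$, the set $\bigcup_{j\ge m}\{d_{j1}<e^{-j}\}$ is open and dense in $I$. On the intersection of these sets $\beta^*=0$. Recall also that $\beta_s=0$ on $\mathcal R_s$.

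\smallskip
\noindent\emph{\textbf{Fourth step:} the upper bound in \eqref{dim}.} Let $\beta'>\beta$. If $L\in I\setminus\mathcal R_s$ and $\beta_s(L)\le\beta$, then $d_{jk}\le(j/k)(j^3k)^{-1/\beta'}$ for infinitely many pairs. Let $\kappa>0$ and $e=\frac12-\frac\kappa2-\frac\kappa{\beta'}$. The $\kappa$-th powers of the lengths of the intervals in \eqref{cover} add up to at most a constant times
\[
\sum_j\sum_{k\le j}(j^3k)^e(j/k)^\kappa\lesssim\sum_j\bigl(j^{3e+\kappa}+j^{4e+1}\bigr)\log j .
\]
This converges when $\kappa>5\beta'/(\beta'+6)$ and $\kappa>2\beta'/(\beta'+2)$. For such $\kappa$, the set of these $L$ has zero $\kappa$-dimensional Hausdorff measure. It remains to let $\beta'\downarrow\beta$ and to recall that $\mathcal R_s$ is countable.

\smallskip
\noindent\emph{\textbf{Fifth step:} the lower bound in \eqref{dim}.} We use the mass transference principle of Beresnevich and Velani \cite{BV}. It implies that, if $r_i\to0$, $0<\kappa<1$ and $\limsup B(x_i,r_i^\kappa)$ has full measure in an interval, then $\dim_H\limsup B(x_i,r_i)\ge\kappa$.

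By Proposition \ref{Pmetric}(ii) and \eqref{dL}, the set $\limsup B(L_{jn},j^{-5/2+2\varepsilon})$ has full measure in $I$ for every small $\varepsilon>0$. Hence
\[
\dim_H\limsup B\bigl(L_{jn},j^{-1/2-3/\beta}\bigr)\ge\frac{5/2}{1/2+3/\beta}=\frac{5\beta}{\beta+6}.
\]
For $L$ in this set, \eqref{dL} gives $d_{j1}\lesssim j^{1-3/\beta}$ for infinitely many $j$. Thus $\beta_s(L)\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $L\notin\mathcal R_s$ satisfy Proposition \ref{Pmetric}. Part (i) of that proposition and \eqref{formula} give $\beta_s(L)\ge3/2$, which is the upper bound for $\mathcal E_s$.

For large $t$, choose $J\in2^{\mathbb N}$ with $J^{4-2\varepsilon}\asymp t$. Part (ii) and \eqref{Elow} give $\mathcal E_s(t,L)\gtrsim J^{-6}\asymp t^{-3/(2-\varepsilon)}$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The optimal exponential rate}
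By the Gearhart--Pr\"uss theorem \cite{Pruss}, the growth bound of a semigroup on a Hilbert space is the infimum of the $\omega$ such that the resolvent exists and is bounded on $\Re\lambda>\omega$. If the resolvent of a contraction semigroup is bounded by $M$ on $i\mathbb R$, then it is bounded on $\Re\lambda\ge-1/(2M)$. Hence Proposition \ref{Pres} gives, for $L\notin\mathcal R$ and $0<\eta\le1$,
\begin{equation}\label{nulow}
\nu(s(1-\eta),L)\gtrsim\inf_{n,\sigma}\bigl(K^2\eta+D_n(\sigma)\bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}]
Write $\alpha=s(1-\eta)$. Since $K\ge1$, the first assertion follows from \eqref{nulow}, applied with both signs $s$.

(i) If $L\in\mathcal R_s\setminus\mathcal R$, then $1+sH_n(i\sigma)=0$ for some $n$ and $\sigma$. At this point $|1+\alpha H_n(i\sigma)|=\eta$, and Lemma \ref{Leig} gives $\nu(\alpha,L)\lesssim\eta$ for small $\eta$.

If $L\notin\mathcal R_s$, then for each $K_1$ the function $D_n(\sigma)$ has a positive lower bound on $\{K\le K_1\}$. So the infimum in \eqref{nulow} is at least $K_1^2\eta$ for small $\eta$. Hence $\nu/\eta\to\infty$.

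(ii) Let $L\notin\mathcal R_s$ satisfy Proposition \ref{Pmetric}. By Propositions \ref{Pmain}(i) and \ref{Pmetric}(i), and by compactness for bounded $K$, we have $D_n(\sigma)\gtrsim K^{-4-2\varepsilon}$ for all $n,\sigma$. Then \eqref{nulow} yields
\[
\nu(\alpha,L)\gtrsim\inf_{K\ge1}\bigl(K^2\eta+K^{-4-2\varepsilon}\bigr)\ge\eta^{(2+\varepsilon)/(3+\varepsilon)} .
\]
Conversely, choose $J\in2^{\mathbb N}$ with $J\asymp\eta^{-1/6}$. Proposition \ref{Pmetric}(ii) and \eqref{nuup} give
\[
\nu(\alpha,L)\lesssim J^2\eta+J^{-4+2\varepsilon}\lesssim\eta^{(2-\varepsilon)/3}.
\]
Since $\varepsilon$ is arbitrary, $\nu(\alpha,L)=\eta^{2/3+o(1)}$.
\end{proof}

\section{Final remarks}\label{S5}

\subsection{The role of the second dimension}
No single transverse mode is responsible for the exponent $3/2$. Fix $n$ and $L\notin\mathcal R_s$. Case (b) of Proposition \ref{Pmain} requires $K^3\lesssim\mu_n^2$, so case (a) holds for large $|\sigma|$. The resolvent of $A_n^s$ is therefore $O(|\sigma|^{2/3})$. By \cite{BT}, every $u_0\in\mathcal D_s$ with finitely many transverse modes satisfies $E(t)=O(t^{-3})$. The slower decay in Theorem \ref{T2} comes from the sparse set of indices $n$ that lie unusually close to some $N_{j1}(L)$.

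\subsection{Open issues}
The following questions are not settled here.
\begin{itemize}
\item[($\mathcal A$)] For $0<\beta<2/3$ the two bounds in \eqref{dim} differ. Is the upper one attained? It comes from the resonances with $k\asymp j$, whereas our lower bound uses only $k=1$.
\item[($\mathcal B$)] Formula \eqref{formula} shows that $\beta_s(L)\le3$ for every $L$. Is there a length with $\beta_s(L)>3/2$?
\item[($\mathcal C$)] What is the exact size of the factors hidden in the $o(1)$ terms of Theorems \ref{T2} and \ref{T3}?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AEM} {\sc C. Aistleitner, D. El-Baz and M. Munsch}, {\em A pair correlation problem, and counting lattice points with the zeta function}, Geom. Funct. Anal. 31 (2021), 483--512.

\bibitem{AB} {\sc W. Arendt and C. J. K. Batty}, {\em Tauberian theorems and stability of one-parameter semigroups}, Trans. Amer. Math. Soc. 306 (1988), 837--852.

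\bibitem{BV} {\sc V. Beresnevich and S. Velani}, {\em A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures}, Ann. of Math. 164 (2006), 971--992.

\bibitem{BT} {\sc A. Borichev and Y. Tomilov}, {\em Optimal polynomial decay of functions and operator semigroups}, Math. Ann. 347 (2010), 455--478.

\bibitem{CGM} {\sc R. de A. Capistrano-Filho, F. A. Gallego and J. R. Mu\~noz}, {\em Critical lengths for the linear Kadomtsev--Petviashvili II equation}, arXiv:2409.03221 (revised version).

\bibitem{CC} {\sc E. Cerpa and E. Cr\'epeau}, {\em Rapid exponential stabilization for a linear Korteweg--de Vries equation}, Discrete Contin. Dyn. Syst. Ser. B 11 (2009), 655--668.

\bibitem{CPSST} {\sc R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov}, {\em Nonuniform stability of damped contraction semigroups}, Anal. PDE 16 (2023), 1089--1132.

\bibitem{GM} {\sc F. A. Gallego and J. R. Mu\~noz}, {\em Boundary exponential stabilization for the linear KP-II equation without critical size restrictions}, J. Dyn. Control Syst. 31 (2025), article 14.

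\bibitem{Harman} {\sc G. Harman}, {\em Metric Number Theory}, Clarendon Press, Oxford, 1998.

\bibitem{JTZ} {\sc S. Jaffard, M. Tucsnak and E. Zuazua}, {\em Singular internal stabilization of the wave equation}, J. Differential Equations 145 (1998), 184--215.

\bibitem{KP} {\sc B. B. Kadomtsev and V. I. Petviashvili}, {\em On the stability of solitary waves in weakly dispersive media}, Sov. Phys. Dokl. 15 (1970), 539--541.

\bibitem{Kato} {\sc T. Kato}, {\em Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

\bibitem{NX} {\sc J. Niu and S. Xiang}, {\em Stability of a Korteweg--de Vries equation close to critical lengths}, arXiv:2603.27605.

\bibitem{Pruss} {\sc J. Pr\"uss}, {\em On the spectrum of $C_0$-semigroups}, Trans. Amer. Math. Soc. 284 (1984), 847--857.

\bibitem{Rosier} {\sc L. Rosier}, {\em Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

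\bibitem{RS} {\sc \L. Rzepnicki and R. Schnaubelt}, {\em Polynomial stability for a system of coupled strings}, Bull. Lond. Math. Soc. 50 (2018), 1117--1136.

\bibitem{Zhang} {\sc B.-Y. Zhang}, {\em Boundary stabilization of the Korteweg--de Vries equation}, in Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena, Internat. Ser. Numer. Math. 118, Birkh\"auser, Basel, 1994, 371--389.

\end{thebibliography}
\end{document}
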